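\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,float}
\usepackage{natbib,algorithm,algorithmic,hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\ML}{\mathbf{L}}
\newcommand{\MC}{\mathbf{C}}
\newcommand{\MI}{\mathbf{I}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\tP}{\widetilde{\mathbf P}}
\newcommand{\half}{{1/2}}
\newcommand{\phalf}{{\dagger 1/2}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf One Comparison Point Is Enough: \\ A Short Analysis of Accelerated
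Compression \\ with Smoothness Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed gradient methods communicate less when their compressors are
adapted to the {\em smoothness matrices} of the local losses. \citet{SHR}
established this through convergence theorems for three methods: DCGD+, DIANA+
and ADIANA+. The hardest of the three, for the accelerated method ADIANA+, rests
on an imported descent lemma, a long Lyapunov computation and a split into three
parameter regimes. In this paper we give a short, self-contained proof. After a
change of weights, the whole momentum analysis is the basic proximal gradient
inequality evaluated at {\em one point}, and every part of the Lyapunov function
contracts by {\em the same factor}. The algorithm and the assumptions are
unchanged, and the resulting complexity is at least as good as the original one
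and sometimes better. The theorems for DCGD+ and DIANA+ follow from the same
compression lemma, with their original constants.
\end{abstract}

\tableofcontents

\section{Introduction}

When training data is spread over $n$ machines attached to a server, fitting a
model amounts to solving
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} F(x)\eqdef f(x)+R(x),\qquad f(x)\eqdef\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Here only machine $i$ can evaluate $f_i$, and the regularizer $R$ is proper,
closed and convex. The methods we analyze combine up to three mechanisms, each
of which has added a layer to the convergence proofs.

\subsection{Compressed communication}
In DCGD \citep{KFJ}, a machine sends a cheap unbiased estimate of its gradient.
\citet{SHR} rescale the gradient by the local smoothness matrix before
sparsifying it, and undo the scaling on the server. \citet{WSR} extended the two
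non-accelerated methods obtained this way to general unbiased compressors.

\subsection{Variance reduction}
Compression noise does not vanish at the solution. DIANA \citep{MGTR,HKMSR}
therefore compresses the difference between the gradient and a learned
{\em shift}. Methods of this type are covered by the theory of \citet{GHR}.

\subsection{Acceleration}
ADIANA \citep{LKQR} adds Nesterov momentum and a randomly refreshed
{\em anchor} point, in the manner of Katyusha \citep{AZ,KHR}. \citet{HHY}
sharpened its rate and gave a nearly matching lower bound, for $R\equiv0$ and
local losses sharing scalar smoothness and strong convexity constants. CANITA
\citep{LR} and 2Direction \citep{TR} are different accelerated methods, also for
$R\equiv0$ and scalar smoothness. For the matrix version ADIANA+, the only proof
we know is that of \citet{SHR}, which builds on the proof of \citet{LKQR}.

\section{Mining for a Shorter Argument}\label{sec:ideas}

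\subsection{One change of variables}
If gradients and shifts are written in the rescaled coordinates in which they
are transmitted, the smoothness matrices survive in only two places: a variance
constant and an orthogonal projection. The projection can only shrink the
distances that matter, so it is dropped.

\subsection{``A threefold cord is not quickly broken'' (Ecc 4:12)}
A well-known proof of deterministic acceleration compares a proximal step with a
single convex combination of the solution and the previous iterate
\citep{Tseng,CD}. We observe that ADIANA+ admits the same proof once the anchor
joins the combination as a third point. To see this, one expresses the query
point through the {\em damped} momentum iterate, a device also used in the
analysis of Varag \citep{LLZ}.

\subsection{``Two are better than one'' (Ecc 4:9)}
The suboptimality of the anchor and the error of the shifts can be made to decay
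at the same speed, and to enter the proximal step with the same weight. They are
then a single quantity, and need a single recurrence.

\section{Motivation and Contributions}

Our aim is a proof of the main results of \citet[Theorems 2--4]{SHR} that can be
checked without opening another paper. We work under their two assumptions. Write
$D_\phi(u,x)\eqdef\phi(u)-\phi(x)-\ve{\nabla\phi(x)}{u-x}$ and $D\eqdef D_f$. For
$\MM\succeq0$, a differentiable $\phi$ is {\em $\MM$-smooth} if
$D_\phi(u,x)\le\frac12\|u-x\|^2_{\MM}$ for all $u,x$, where
$\|v\|_\MM^2\eqdef v^\top\MM v$.

\begin{assumption}\label{asm:smooth}
Each $f_i$ is convex, bounded from below and $\ML_i$-smooth. The average $f$ is
$\ML$-smooth, and $L\eqdef\lambda_{\max}(\ML)$.
\end{assumption}

\begin{assumption}\label{asm:convex}
There is $\mu>0$ with $D(u,x)\ge\frac\mu2\|u-x\|^2$ for all $u,x\in\R^d$.
\end{assumption}

In particular $\mu\le L$, and \eqref{eq:problem} has a unique solution $x^*$.

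\subsection{A short proof for the accelerated method}
Our main contribution is the proof of Theorem~\ref{thm:adiana}. It uses two
elementary lemmas, one on compression and one on a proximal step, and then adds
two inequalities. Table~\ref{tbl:proofs} lists what has been removed. The only
facts used without proof are textbook ones: $\prox_{\eta R}$ is nonexpansive,
$x^*=\prox_{\eta R}(x^*-\eta\nabla f(x^*))$, and an $m$-strongly convex $\psi$
with minimizer $y$ satisfies $\psi(u)\ge\psi(y)+\frac m2\|u-y\|^2$.

\begin{table}[H]
\centering\small
\caption{The two proofs of the ADIANA+ theorem.}\label{tbl:proofs}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{SHR} & This paper\\
\midrule
Momentum & adapted from \citet[Lemma 2]{LKQR} & one substitution, \eqref{eq:point}\\
Pseudoinverses & two expansions of matrix products & one projection\\
Lyapunov function & four terms, four contraction factors & three terms, one factor\\
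Final rate & three parameter regimes & one formula, \eqref{eq:rho}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A sharper complexity}
The proof yields a single bound that implies both cases of the original theorem
and removes its mixed term (Section~\ref{sec:compare}). This carries the rate of
\citet{HHY} over to smoothness matrices and regularized problems.

\subsection{The non-accelerated methods}
For completeness we also prove the DCGD+ and DIANA+ theorems. Given the
compression lemma, this is the standard argument \citep{GHR} written out in a
few lines, and we claim no new idea for it.

\section{Convergence of the Three Methods}

Machine $i$ draws a random set $S_i\subseteq\{1,\dots,d\}$ from an arbitrary
distribution with $p_{i;j}\eqdef\mathrm{Prob}(j\in S_i)>0$ for all $j$. Its
{\em sketch} $\MC_i$ is the diagonal matrix with $j$-th entry $1/p_{i;j}$ for
$j\in S_i$ and $0$ otherwise. The diagonal of $\MC_i$ has mean $(1,\dots,1)$ and
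covariance matrix
$\tP_i\eqdef\big(\frac{\mathrm{Prob}(j,l\in S_i)}{p_{i;j}p_{i;l}}-1\big)_{j,l}$.
With $\circ$ the entrywise product, put
\[
\tL_i\eqdef\lambda_{\max}(\tP_i\circ\ML_i),\qquad
\Lambda\eqdef\frac1n\max_i\tL_i,\qquad
\omega\eqdef\max_{i,j}\frac1{p_{i;j}}-1,\qquad
\alpha\eqdef\frac1{1+\omega}.
\]
In the notation of \citet{SHR}, $\Lambda=\tL_{\max}/n$ and
$\omega=\omega_{\max}$. Their three methods are built from two operations.

\begin{definition}[Estimator and shift update]
Let $\ML_i^\phalf$ be the pseudoinverse of $\ML_i^\half$. For $x\in\R^d$ and
shifts $h=(h_1,\dots,h_n)$ with $h_i\in\range(\ML_i)$, let
\begin{align*}
g(x,h)&\eqdef\frac1n\sum_{i=1}^n
 \Big[h_i+\ML_i^\half\MC_i\ML_i^\phalf\big(\nabla f_i(x)-h_i\big)\Big],\\
T_i(x,h)&\eqdef h_i+\alpha\,\ML_i^\half\MC_i\ML_i^\phalf\big(\nabla f_i(x)-h_i\big),
\qquad T\eqdef(T_1,\dots,T_n).
\end{align*}
\end{definition}

We write $g^k$ and $T^k$ when the sketches of iteration $k$ are used. Sketches
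are independent across machines and iterations. Initial shifts satisfy
$h_i^0\in\range(\ML_i)$, and $T$ preserves this property.

\subsection{DCGD+}
The first method keeps all shifts at zero.

\begin{algorithm}[H]
\caption{\sc DCGD+}\label{alg:dcgd}
\begin{algorithmic}[1]
\STATE $x^{k+1}=\prox_{\gamma R}\big(x^k-\gamma g^k(x^k,0)\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[see \ref{apx:plain}]\label{thm:dcgd}
Under Assumptions \ref{asm:smooth} and \ref{asm:convex}, Algorithm~\ref{alg:dcgd}
with $0<\gamma\le1/(L+2\Lambda)$ satisfies
\[
\E\|x^k-x^*\|^2\le(1-\gamma\mu)^k\|x^0-x^*\|^2+\frac{2\gamma\sigma^*}{\mu n},
\qquad
\sigma^*\eqdef\frac1n\sum_{i=1}^n\tL_i\|\nabla f_i(x^*)\|^2_{\ML_i^\dagger}.
\]
\end{theorem}

{\bf Proof technique.} Nonexpansiveness of the proximal map splits the error
into that of an exact gradient step and the variance of the estimator.

\subsection{Variance reduction: DIANA+}
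The second method moves the shifts toward the current gradients.

\begin{algorithm}[H]
\caption{\sc DIANA+}\label{alg:diana}
\begin{algorithmic}[1]
\STATE $x^{k+1}=\prox_{\gamma R}\big(x^k-\gamma g^k(x^k,h^k)\big)$
\STATE $h^{k+1}=T^k(x^k,h^k)$
\end{algorithmic}
\end{algorithm}

Below, $\tO$ hides absolute constants and the logarithm of the initial error
divided by $\varepsilon$.

\begin{theorem}[see \ref{apx:plain}]\label{thm:diana}
Under Assumptions \ref{asm:smooth} and \ref{asm:convex}, Algorithm~\ref{alg:diana}
with $\gamma=1/(L+6\Lambda)$ reaches $\E\|x^k-x^*\|^2\le\varepsilon$ within
$\tO\big(\omega+\frac L\mu+\frac\Lambda\mu\big)$ iterations.
\end{theorem}

{\bf Proof technique.} Add a multiple of the recurrence for the shifts to the
inequality used for DCGD+.

\subsection{Acceleration with variance reduction: ADIANA+}
In the third method the shifts follow the gradients at the anchor $w^k$. It
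starts from $y^0=z^0=w^0=x^0\in\dom R$.\footnote{The original proof also needs
$x^0\in\dom R$, since its initial error contains $F(x^0)$.}

\begin{algorithm}[H]
\caption{\sc ADIANA+}\label{alg:adiana}
\begin{algorithmic}[1]
\STATE $x^k=\theta_1z^k+\theta_2w^k+(1-\theta_1-\theta_2)y^k$
\STATE $y^{k+1}=\prox_{\eta R}\big(x^k-\eta g^k(x^k,h^k)\big)$
\STATE $z^{k+1}=\beta z^k+(1-\beta)x^k+\frac\gamma\eta(y^{k+1}-x^k)$
\STATE $h^{k+1}=T^k(w^k,h^k)$
\STATE by an independent coin, $w^{k+1}=y^k$ with probability $q$, and
$w^{k+1}=w^k$ otherwise
\end{algorithmic}
\end{algorithm}

The original theorem leaves the choice of parameters to its proof. We take
\begin{equation}\label{eq:par1}
q=\frac\alpha2,\qquad \eta=\frac1{L+144\Lambda},\qquad
c=\frac{72\eta\Lambda}{q},\qquad
\rho=\min\left\{\frac q2,\sqrt{\frac{\eta\mu}{1+c}}\right\},
\end{equation}
introduce three weights that sum to one,
\begin{equation}\label{eq:par2}
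\theta=(1+c)\rho,\qquad a=c(q-\rho),\qquad b=1-\rho-cq,
\end{equation}
and set
\begin{equation}\label{eq:par3}
\beta=1-\rho,\qquad\gamma=\frac\eta\theta,\qquad
\theta_1=\frac{\theta(1-\rho)}{1-\theta\rho},\qquad
\theta_2=\frac a{1-\theta\rho}.
\end{equation}

\begin{theorem}[see \ref{apx:adiana}]\label{thm:adiana}
Under Assumptions \ref{asm:smooth} and \ref{asm:convex}, Algorithm~\ref{alg:adiana}
with parameters \eqref{eq:par1}--\eqref{eq:par3} satisfies
\begin{equation}\label{eq:linear}
\E\|z^k-x^*\|^2\le(1-\rho)^k
\Big[\|x^0-x^*\|^2+\frac{32(1+\omega)^2}{\mu}\big(F(x^0)-F(x^*)+H^0\big)\Big],
\end{equation}
where $H^0\eqdef\frac1n\sum_i\|h_i^0-\nabla f_i(x^0)\|^2_{\ML_i^\dagger}$. It
reaches $\E\|z^k-x^*\|^2\le\varepsilon$ within
\begin{equation}\label{eq:new}
\tO\left(\omega+\sqrt{\frac L\mu}+\sqrt{\frac{(1+\omega)\Lambda}{\mu}}\right)
\end{equation}
iterations.
\end{theorem}

{\bf Proof technique.} Compare the proximal step with
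$u=\theta x^*+aw^k+by^k$. The distances to $u$ before and after the step are
exactly $\theta$ times the distances to $x^*$ from $\beta z^k+(1-\beta)x^k$ and
from $z^{k+1}$. The update of $z^k$ therefore needs no analysis of its own. As in
Katyusha, the Bregman divergences left over by convexity pay for the noise. The
weights \eqref{eq:par2} solve $a+c(1-q)=c(1-\rho)$ and $b+cq=1-\rho$, which is
why all contraction factors agree.

\section{Improvements Over the Original Bound}\label{sec:compare}

Theorems \ref{thm:dcgd} and \ref{thm:diana} are Theorems 2 and 3 of \citet{SHR}.
Their Theorem 4 gives ADIANA+ the complexity
\begin{equation}\label{eq:old}
\tO\left(\omega+\sqrt{\frac{\omega\Lambda}\mu}\right)\ \text{ if } L\le\Lambda,
\qquad
\tO\left(\omega+\sqrt{\frac L\mu}+\sqrt{\frac{\omega\sqrt{\Lambda L}}\mu}\right)
\ \text{ if } L>\Lambda.
\end{equation}
We check that \eqref{eq:new} covers both cases.

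\subsection{Low compression: $L>\Lambda$}
Here $(1+\omega)\Lambda\le L+\omega\sqrt{\Lambda L}$, so \eqref{eq:new} implies
\eqref{eq:old}. The gain can be large: for $L=\omega\Lambda$ and
$L/\mu\ge\omega^2$, the new bound is smaller by a factor of order $\omega^{1/4}$.

\subsection{High compression: $L\le\Lambda$}
Here \eqref{eq:new} equals $\tO(\omega+\sqrt{(1+\omega)\Lambda/\mu})$, which is
the expression at the end of the original proof. The statement \eqref{eq:old}
abbreviates $1+\omega$ to $\omega$. This is harmless under the relation
$\ML_i\preceq n\ML$ used in Appendix E of that paper. Indeed,
\eqref{eq:moments} below shows $\tL_i\le\omega\lambda_{\max}(\ML_i)$, so
$L\le\Lambda\le\omega L$ and $\omega\ge1$. For arbitrarily loose $\ML_i$ one must
read $\omega$ as $1+\omega$: otherwise, letting $\omega\to0$ and inflating the
$\ML_i$ to keep $\Lambda=L$ would drive the first expression in \eqref{eq:old}
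to zero.

\section{Conclusions, Extensions and Future Work}

With suitable weights, ADIANA+ is analyzed by the deterministic proof of
acceleration plus one recurrence for the anchor.

\begin{itemize}
\item {\bf General compressors.} Sketches enter only through their independence
and the mean and two upper bounds in \eqref{eq:moments}. Hence
Theorem~\ref{thm:adiana} holds, with the same proof, for the independent unbiased
compressors $\mathcal C_i$ of \citet{WSR}, which satisfy
$\E\|\mathcal C_i(r)-r\|^2\le\omega\|r\|^2$ and
$\E\|\mathcal C_i(r)-r\|_{\ML_i}^2\le\tL_i\|r\|^2$.
\item {\bf No strong convexity.} For $\mu=0$ the weights would have to vary with
$k$. We have not treated this case.
\end{itemize}

\section{Limitations}

\begin{itemize}
\item Our parameters for ADIANA+ use the same problem constants as those in the
original proof, but their values differ. We make no claim about the original
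values.
\item The numerical constants were chosen for easy checking. They are neither
optimized nor tested in experiments.
\end{itemize}

\clearpage
\appendix
\part*{Appendix}

\section{Table of Notation Used in the Proofs}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$G(x)$ & rescaled gradients, $G_i(x)\eqdef\ML_i^\phalf\nabla f_i(x)$ for $i=1,\dots,n$\\
$s$ & rescaled shifts, $s_i\eqdef\ML_i^\phalf h_i$ for $i=1,\dots,n$\\
$|t|$ & Euclidean norm on $n$-tuples of vectors, $|t|^2\eqdef\frac1n\sum_i\|t_i\|^2$\\
$y,\ y^+$ & $y^k$ and $y^{k+1}$, and likewise for other sequences\\
\bottomrule
\end{tabular}
\end{center}

In one-step estimates, $\E$ is conditional on all earlier iterations.

\section{Proofs}

\subsection{Two lemmas}

The first lemma holds everything that involves matrices. Its last inequality is
the usual DIANA recurrence \citep{MGTR,HKMSR}.

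\begin{lemma}[Compression]\label{lem:compression}
Fix $x,u\in\R^d$ and $h_i\in\range(\ML_i)$. Let $g=g(x,h)$ and
$s_i^+=\ML_i^\phalf T_i(x,h)$. Then $\E g=\nabla f(x)$ and
\begin{gather}
|G(u)-G(x)|^2\le2D(u,x),\qquad\|\nabla f(u)-\nabla f(x)\|^2\le2LD(u,x),
\label{eq:coco}\\
\E\|g-\nabla f(x)\|^2\le\frac1{n^2}\sum_{i=1}^n\tL_i\|G_i(x)-s_i\|^2
\le\Lambda|G(x)-s|^2,\label{eq:var}\\
\E|s^+-G(u)|^2\le(1-\alpha)|s-G(u)|^2+\alpha|G(x)-G(u)|^2.\label{eq:shift}
\end{gather}
\end{lemma}

\begin{proof}
If $\phi$ is convex and $\MM$-smooth, then $D_\phi(\cdot,x)$ is nonnegative and
$\MM$-smooth, with gradient $e=\nabla\phi(u)-\nabla\phi(x)$ at $u$. Hence
$0\le D_\phi(u-\MM^\dagger e,x)\le D_\phi(u,x)-\frac12\|e\|^2_{\MM^\dagger}$.
Taking $(\phi,\MM)=(f_i,\ML_i)$ and averaging, or taking $(f,L\MI)$, gives
\eqref{eq:coco}.

If $\ML_iv=0$, then $f_i(x+tv)\le f_i(x)+t\ve{\nabla f_i(x)}{v}$ for all
$t\in\R$. As $f_i$ is bounded below, $\ve{\nabla f_i(x)}{v}=0$. So
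$\nabla f_i(x)\in\range(\ML_i)$, and we have both
$\nabla f_i(x)=\ML_i^\half G_i(x)$ and $h_i=\ML_i^\half s_i$. With $r=G(x)-s$ and
$\xi_i=(\MC_i-\MI)r_i$, the two operations read
\[
g=\nabla f(x)+\frac1n\sum_{i=1}^n\ML_i^\half\xi_i,\qquad
T_i(x,h)=\ML_i^\half\big[(1-\alpha)s_i+\alpha G_i(x)+\alpha\xi_i\big].
\]
The $\xi_i$ are independent. Since the diagonal of $\MC_i$ has covariance $\tP_i$,
\begin{equation}\label{eq:moments}
\E\xi_i=0,\qquad\E\|\xi_i\|^2\le\omega\|r_i\|^2,\qquad
\E\|\xi_i\|_{\ML_i}^2=r_i^\top(\tP_i\circ\ML_i)r_i\le\tL_i\|r_i\|^2.
\end{equation}
This gives $\E g=\nabla f(x)$ and \eqref{eq:var}. Finally, $s_i^+$ is the
orthogonal projection of the square bracket onto $\range(\ML_i)$, a subspace
containing $G_i(u)$. Therefore
\[
\E|s^+-G(u)|^2\le|(1-\alpha)s+\alpha G(x)-G(u)|^2+\alpha^2\omega|r|^2.
\]
The first term on the right equals the right side of \eqref{eq:shift} minus
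$\alpha(1-\alpha)|r|^2$, and $\alpha^2\omega=\alpha(1-\alpha)$.
\end{proof}

The second lemma is the basic proximal gradient inequality. The noise is handled
as in \citet{XZ}.

\begin{lemma}[Proximal step]\label{lem:prox}
Fix $x\in\R^d$, $u\in\dom R$ and $0<\eta\le1/L$. Let $g$ be random with
$\E g=\nabla f(x)$ and $V\eqdef\E\|g-\nabla f(x)\|^2<\infty$, and let
$y^+=\prox_{\eta R}(x-\eta g)$. Then $\ell\eqdef F-D(\cdot,x)$ is convex and
\[
\E\Big[F(y^+)+\frac1{2\eta}\|y^+-u\|^2\Big]\le\ell(u)+\frac1{2\eta}\|x-u\|^2+\eta V.
\]
\end{lemma}

\begin{proof}
The function $\ell=f(x)+\ve{\nabla f(x)}{\cdot-x}+R$ is convex. Put
$e=g-\nabla f(x)$ and $\psi=\ell+\frac1{2\eta}\|\cdot-x\|^2$. Smoothness gives
$F\le\psi$, and $y^+$ minimizes the $\frac1\eta$-strongly convex function
$\psi+\ve e\cdot$. Hence
\[
F(y^+)+\frac1{2\eta}\|y^+-u\|^2\le\psi(u)+\ve e{u-y^+}.
\]
The point $\bar y=\prox_{\eta R}(x-\eta\nabla f(x))$ is not random, and
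$\|\bar y-y^+\|\le\eta\|e\|$. Since $\E e=0$, we get
$\E\ve e{u-y^+}=\E\ve e{\bar y-y^+}\le\eta V$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adiana}}\label{apx:adiana}

By \eqref{eq:par1} we have $\rho\le q/2\le1/4$ and $cq\le1/2$. So the weights
\eqref{eq:par2} satisfy
\begin{equation}\label{eq:weights}
\theta+a+b=1,\qquad\min\{a,b\}\ge\frac{cq}2=36\eta\Lambda,\qquad
0<\rho\theta\le\eta\mu.
\end{equation}
Add a constant to $R$ so that $F(x^*)=0$, and put
\[
\lambda\eqdef\frac{\theta^2}{2\eta},\qquad H\eqdef|s-G(w)|^2,\qquad
A\eqdef F(w)+\frac H{18},\qquad\Psi\eqdef\lambda\|z-x^*\|^2+F(y)+cA.
\]
These are finite because $y$ and $w$ stay in $\dom R$. We show that
$\E\Psi^+\le(1-\rho)\Psi$. Abbreviate $D_w=D(w,x)$ and $D_y=D(y,x)$.

\paragraph{The proximal step.}
Let $v=(1-\rho)z+\rho x$. By \eqref{eq:par3}, line 1 of
Algorithm~\ref{alg:adiana} says $(1-\theta\rho)x=\theta(1-\rho)z+aw+by$, that is,
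$x=\theta v+aw+by$. Line 3 says $y^+-x=\theta(z^+-v)$. So the point
$u=\theta x^*+aw+by$ satisfies
\begin{equation}\label{eq:point}
x-u=\theta(v-x^*),\qquad y^+-u=\theta(z^+-x^*).
\end{equation}
Lemma~\ref{lem:prox} at this point reads
$\E[F(y^+)+\lambda\|z^+-x^*\|^2]\le\ell(u)+\lambda\|v-x^*\|^2+\eta V$. The three
terms on the right obey
\begin{align*}
\ell(u)&\le-\theta D(x^*,x)+a\big(F(w)-D_w\big)+b\big(F(y)-D_y\big),\\
\lambda\|v-x^*\|^2&\le(1-\rho)\lambda\|z-x^*\|^2+\theta D(x^*,x),\\
\eta V&\le\eta\Lambda(2H+4D_w)\le\tfrac a{18}H+\tfrac a9D_w.
\end{align*}
The first line is convexity of $\ell$. The second is convexity of $\|\cdot\|^2$,
followed by $\rho\lambda\le\theta\mu/2$ and Assumption~\ref{asm:convex}. The third
follows from \eqref{eq:var} by inserting $G(w)$ and using \eqref{eq:coco} and
\eqref{eq:weights}. Summing,
\begin{equation}\label{eq:step}
\E\big[F(y^+)+\lambda\|z^+-x^*\|^2\big]
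\le(1-\rho)\lambda\|z-x^*\|^2+aA+bF(y)-\tfrac{8a}9D_w-bD_y.
\end{equation}

\paragraph{The anchor.}
The shifts are updated at $w$, so \eqref{eq:shift} with both points equal to $w$
gives $\E|s^+-G(w)|^2\le(1-2q)H$. Also $|G(w)-G(y)|^2\le4(D_w+D_y)$ by
\eqref{eq:coco}. Hence
\begin{align*}
\E H^+&=(1-q)\,\E|s^+-G(w)|^2+q\,\E|s^+-G(y)|^2\\
&\le(1+q)\,\E|s^+-G(w)|^2+2q\,|G(w)-G(y)|^2\ \le\ (1-q)H+8q(D_w+D_y).
\end{align*}
Since $\E F(w^+)=(1-q)F(w)+qF(y)$, it follows that
\begin{equation}\label{eq:anchor}
\E A^+\le(1-q)A+qF(y)+\tfrac{4q}9(D_w+D_y).
\end{equation}

\paragraph{The sum.}
Add $c$ times \eqref{eq:anchor} to \eqref{eq:step}. The coefficients of $D_w$ and
$D_y$ are nonpositive because $a,b\ge cq/2$. The coefficient of $F(y)$ is
$b+cq=1-\rho$, and that of $A$ is $a+c(1-q)=(1-\rho)c$. Thus
$\E\Psi^+\le(1-\rho)\Psi$, and
$\E\|z^k-x^*\|^2\le(1-\rho)^k\Psi^0/\lambda$.

It remains to read off the constants. We have
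$\Psi^0\le\lambda\|x^0-x^*\|^2+(1+c)(F(x^0)+H^0)$, and $\eta\le1/\mu$ gives
$\frac{1+c}\lambda=\max\big\{\frac{8\eta}{(1+c)q^2},\frac2\mu\big\}
\le\frac{32(1+\omega)^2}\mu$. This proves \eqref{eq:linear}. The complexity
\eqref{eq:new} follows from $\mu\le L$ and
\begin{equation}\label{eq:rho}
\frac1\rho=\max\left\{4(1+\omega),\ \sqrt{\frac{L+144(2+\omega)\Lambda}\mu}\right\}.
\end{equation}
\hfill$\square$

\subsection{Proof of Theorems \ref{thm:dcgd} and \ref{thm:diana}}\label{apx:plain}

Let $g=g(x,h)$, with $h=0$ for DCGD+, and let
$N\eqdef\frac1{n^2}\sum_i\tL_i\|s_i-G_i(x^*)\|^2$. Inserting $G(x^*)$ in
\eqref{eq:var} and using \eqref{eq:coco} gives
$V\eqdef\E\|g-\nabla f(x)\|^2\le4\Lambda D(x,x^*)+2N$. Assumption~\ref{asm:convex}
gives $\ve{x-x^*}{\nabla f(x)-\nabla f(x^*)}\ge D(x,x^*)+\frac\mu2\|x-x^*\|^2$.
By nonexpansiveness, unbiasedness and \eqref{eq:coco},
\begin{align}
\E\|x^+-x^*\|^2&\le\|x-x^*-\gamma(\nabla f(x)-\nabla f(x^*))\|^2+\gamma^2V\notag\\
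&\le(1-\gamma\mu)\|x-x^*\|^2-2\gamma\big(1-\gamma(L+2\Lambda)\big)D(x,x^*)
+2\gamma^2N.\label{eq:plain}
\end{align}

For DCGD+, the middle term is nonpositive and $N=\sigma^*/n$. Summing a geometric
series proves Theorem~\ref{thm:dcgd}.

For DIANA+, let $B\eqdef|s-G(x^*)|^2$. Then $N\le\Lambda B$, while
\eqref{eq:shift} and \eqref{eq:coco} give
$\E B^+\le(1-\alpha)B+2\alpha D(x,x^*)$. Add $m\eqdef4\gamma^2\Lambda/\alpha$ times
this inequality to \eqref{eq:plain}. Since $\gamma(L+6\Lambda)=1$, the terms in
$D(x,x^*)$ cancel, leaving
\[
\E\big[\|x^+-x^*\|^2+mB^+\big]\le(1-\gamma\mu)\|x-x^*\|^2
+\Big(1-\frac\alpha2\Big)mB.
\]
So $\|x-x^*\|^2+mB$ contracts in expectation by the factor
$1-\min\big\{\frac\mu{L+6\Lambda},\frac1{2(1+\omega)}\big\}$, which proves
Theorem~\ref{thm:diana}.\hfill$\square$

\end{document}
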